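# One parallel round is nearly optimal among black-box reductions for low-rank multi-response regression with incomplete outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many procedures for multi-response regression call a univariate regression routine, either in parallel or repeatedly in sequence. We determine, up to logarithmic factors, the best worst-case risk of such procedures. Consider $n$ subjects, $q$ responses, a bounded mean matrix of rank at most $r$, standard Gaussian errors, and an expected number $m$ of outcomes observed completely at random. Suppose that all signed averages of the mean columns lie in a class of log-cardinality $d$, which is accessible only by minimizing convex losses over it. For $2r\log(nq)\le d\le n$ and $T\ge 5q\log(nq)$, the optimal risk with $T$ calls is

$$
\min\Big\{1,\ \frac rm\Big(q+d+\min\Big\{\sqrt{nq},\ \frac{qd}{r+\log T}\Big\}\Big)\Big\}.
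$$

The lower bound covers fully sequential procedures with unlimited computation and uses no complexity conjecture. The upper bound is attained by one parallel round of least squares fits. Its $\sqrt{nq}$ branch needs only $O(r\log(nq))$ calls and no singular value gap, and it extends to any univariate learner with a suitable risk bound.

## 1. Introduction

Studies in genomics, economics and recommendation often record a large and incomplete panel of outcomes for each subject. When a few latent factors drive the outcomes, pooling them can be much more accurate than modeling each one separately. Joint estimators for sparse linear factors were developed by Bunea et al. (2012) and Uematsu et al. (2019), among others.

Scalable methods split the joint problem into simpler ones. Mishra et al. (2017) and Zheng et al. (2019) extract factors one after another. Dong, Li and Zheng (2021) proposed PEER, which completes the response matrix without using the predictors and then runs one Lasso per factor, in parallel. Their analysis needs strong, well-separated singular values and $m\gtrsim r(n\vee q)\log(n+q)$ observed outcomes. They remark that other routines could replace the Lasso, and they list more flexible regression models as future work. Similar reductions appear in multi-label learning (Tai and Lin, 2012) and compressed factorization (Sharan et al., 2019). Sequential and parallel schemes have been compared for particular algorithms (Chen et al., 2022; Su et al., 2026).

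Two questions remain. How much accuracy is lost by converting the problem into univariate regressions? Can the loss be recovered by going back and forth, so that fitted factors improve the loadings and the loadings improve the next fits?

In this paper we answer both questions in the worst case over bounded regression classes, with entries missing completely at random and errors of constant order. There are three contributions.

First, we turn any univariate learner with a suitable risk bound into a multi-response procedure, using one round of $O(r\log(nq))$ calls. It needs no gap, signal strength or incoherence condition. It can be consistent when most subjects have no observed outcome.

Second, and this is the main result, we prove an unconditional lower bound for all procedures that reach the class through univariate fits. Each call may minimize any convex loss exactly and may depend on all earlier answers. This covers alternating minimization, deflation, backfitting, boosting and random restarts, whenever such fits are their only access to the predictors.

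Third, we show that parallel procedures match the lower bound up to logarithmic factors, from about $q$ calls to exponentially many. Sequential refinement therefore improves the worst-case risk by at most such factors.

The scale $\sqrt{nq}$ is known from estimating the row space of a long, incomplete matrix without predictors (Cai et al., 2021; Cao et al., 2023; Stephan and Zhu, 2023; Zhang et al., 2026). Our first algorithm combines that idea, and the Gram matrix of Lounici (2014), with the two-step design of PEER. The new point is that adaptive access to the regression class does not remove this term until a second, explicit threshold is reached. Computational lower bounds for related sparse problems rely on planted clique (Ma and Wu, 2015). Our model is closer in spirit to the oracle model of Hazan and Koren (2016) and the structure-agnostic model of Balakrishnan et al. (2023), which concern different problems. We know of no earlier characterization for the present one.

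Section 2 gives the model and the procedures, Section 3 the theory, and Section 4 the limitations. The proofs are in the appendices.

## 2. Model and Methodology

### 2.1 Model setting and black-box procedures

Consider the fixed design model

$$
Y=\Theta+E\in\mathbb R^{n\times q},
$$

where column $j$ of $\Theta$ lists the values of the $j$th regression function at the $n$ design points. The linear model is the case $\Theta=XC$. We observe $\mathcal D=(M,M\circ Y)$, where $M$ is a binary mask and $\circ$ is the entrywise product. The loss is

$$
\mathcal L(\widehat\Theta)=(nq)^{-1}\|\widehat\Theta-\Theta\|_F^2 .
$$

Call a nonzero vector $w\in\{-1,0,1\}^q$ *ternary*, and call $\Theta w/\|w\|_0$ a *signed average*. The predictors enter through a class $\mathcal F\subset\mathbb R^n$ that contains all signed averages. For a symmetric convex class, this just says that every column of $\Theta$ lies in $\mathcal F$. If $C$ has $s$ nonzero rows, one can take the $s$-sparse linear fits.

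An *instance* consists of:

- a class $\mathcal F\subset[-1,1]^n$ with $|\mathcal F|\le e^d$;
- a matrix $\Theta$ of rank at most $r$ whose signed averages lie in $\mathcal F$;
- an *oracle*, which maps every convex function $\varphi:\mathbb R^n\to\mathbb R$ to some minimizer of $\varphi$ over $\mathcal F$.

Weighted least squares, logistic, Huber and quantile losses are all allowed. The loss need not be a sum over subjects.

A *$T$-call procedure* knows $n,q,r,d$ and the sampling rate, but not $\mathcal F$. It sees $\mathcal D$, submits $\varphi_1,\dots,\varphi_T$, and outputs $\widehat\Theta$. It may randomize, may perform any measurable computation, and may choose each $\varphi_j$ after seeing the earlier answers.

Let $\mathcal R_{\rm seq}(T)$ be the infimum over such procedures of the supremum of $\mathbb E\mathcal L$ over instances, with standard Gaussian errors. Define $\mathcal R_{\rm par}(T)$ in the same way for procedures that submit all calls at once and use only least squares on subsets of the rows.

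Throughout, $n,q\ge3$, $1\le r\le n\wedge q$ and $\ell=\log(nq)$. We write $\|\cdot\|$ for the Euclidean or operator norm, $A_I$ for the rows of $A$ in $I$, and $\operatorname{off}(A)$ for $A$ with its diagonal set to zero. The symbol $\lesssim$ hides absolute constants.

### 2.2 Two parallel procedures

Let $\alpha$ be the sampling rate, and put $m=\alpha nq$ and $\widetilde Y=M\circ Y/\alpha$. To *fit $w$ on $I$* means to run the univariate learner on the response $\widetilde Y_Iw/\|w\|_0$ and multiply its output by $\|w\|_0$. The result $\widehat g_w$ estimates $\Theta_Iw$. We set $\widehat g_0=0$.

**Algorithm 1 (spectral directions).** Split the rows into two folds by independent fair coins. For each fold $I$, with complement $J$:

1. Compute orthonormal leading eigenvectors $\widehat v_1,\dots,\widehat v_r$ of
$$\widehat S=\widetilde Y_J^{\top}\widetilde Y_J-(1-\alpha)\operatorname{diag}(\widetilde Y_J^{\top}\widetilde Y_J).$$
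2. Let $H=\lceil\log_2(nq)\rceil$. Truncate the binary expansions of the absolute entries of $\widehat v_k$, keeping their signs. This gives $\sum_{h=0}^H2^{-h}w_{kh}$ with $w_{kh}\in\{-1,0,1\}^q$.
3. Fit all $w_{kh}$ on $I$, in parallel.
4. Set $\widehat\Theta_I=\sum_k\big(\sum_h2^{-h}\widehat g_{w_{kh}}\big)\widehat v_k^{\top}$.

**Algorithm 2 (blocks of width $b$).** Split the columns into $\lceil q/b\rceil$ blocks of size at most $b$. For each block:

1. Fit every ternary $w$ supported on the block, on all rows and in parallel.
2. Find a matrix $B$ that minimizes $\max_w\|Bw-\widehat g_w\|/\|w\|$.
3. Estimate the block by a best approximation to $B$ of rank at most $r$.

Both algorithms finish by clipping all entries to $[-1,1]$. Apart from the calls, Algorithm 1 needs only two eigendecompositions and matrix products.

## 3. Theoretical properties

### 3.1 Technical conditions

**Condition 1.** The errors are independent and centered, have a common variance $\sigma^2$, and satisfy $\mathbb Ee^{\lambda e_{ij}}\le e^{\lambda^2/2}$ for all $\lambda$.

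**Condition 2.** The entries of $M$ are independent Bernoulli$(\alpha)$ variables, independent of $E$, with $0<\alpha\le1$.

**Condition 3.** $\operatorname{rank}(\Theta)\le r$ and $\max_{ij}|\theta_{ij}|\le1$.

Call a centered variable $\xi$ *$v$-regular* if $\mathbb Ee^{\lambda\xi}\le e^{v\lambda^2}$ for $|\lambda|\le1/v$. Under Conditions 1–3, the noise in $\widetilde Yw/\|w\|_0$ has independent $(v_0/\|w\|_0)$-regular entries. Here $v_0=c_0/\alpha$ for an absolute constant $c_0\ge1$; see Appendix A.

**Condition 4.** For each set of rows $I$ there is a number $d_I$ with the following property. Let $f$ be a signed average, let $v\in\{v_0/k:1\le k\le q\}$, and let $\xi$ have independent $v$-regular entries. Given $v$ and $f_I+\xi$, the learner returns $\widehat f$ with $\mathbb E\|\widehat f-f_I\|^2\le vd_I$. The average of $d_I$ over all subsets $I$ is at most $d$.

Conditions 1–3 place no restriction on the singular values or singular vectors. Known unequal sampling probabilities can be reduced to Condition 2 by thinning to the smallest one. Condition 4 is an ordinary univariate risk bound, and it is used only in Theorem 1.

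### 3.2 Main results

We begin with the two ingredients of Algorithm 1.

**Lemma 1.** *Let $\mathcal F\subset[-1,1]^n$ satisfy $|\mathcal F|\le e^d$, let $f\in[-1,1]^n$, and let $\xi$ have independent $v$-regular entries. For each $x>0$, with probability at least $1-e^{-x}$, every least squares fit $\widehat f\in\mathcal F$ to $f+\xi$ satisfies*

$$
\|\widehat f-f\|^2\le3\min_{g\in\mathcal F}\|g-f\|^2+32v(d+x+1).
$$

**Lemma 2.** *Assume Conditions 1–3 and $m\ge\sqrt{nq}$. For each fold $I$, the projector $\widehat P=\sum_k\widehat v_k\widehat v_k^{\top}$ satisfies*

$$
\mathbb E\|\Theta_I(\mathrm I_q-\widehat P)\|^2\lesssim\ell^3(q+\sqrt{nq})/\alpha .
$$

**Theorem 1 (Reduction to any learner).** *Under Conditions 1–4, Algorithm 1 makes at most $5r\ell$ calls, in one round, and*

$$
\mathbb E\mathcal L(\widehat\Theta)\lesssim\frac rm\big\{\ell^3(q+\sqrt{nq})+\ell d\big\}.
$$

The learner's complexity is divided by $m$, the total number of observed outcomes. By Lemma 1, least squares satisfies Condition 4 with constant $O(d+1)$ whenever each signed average is within root mean square distance $\sqrt{d/m}$ of $\mathcal F$.

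For example, suppose that the regression functions lie in a unit Hölder ball of smoothness $\gamma$ on $[0,1]^k$. The classical entropy bound gives $d=O_{\gamma,k}(m^{k/(2\gamma+k)})$. Thus $d/m$ is the univariate nonparametric rate at sample size $m$.

**Proposition 2 (Using more calls).** *Assume Conditions 1 and 2 and $d\ge\ell$. On every instance and for $1\le b\le q$, Algorithm 2 with least squares makes at most $q3^b$ calls, in one round, and*

$$
\mathbb E\mathcal L(\widehat\Theta)\lesssim\frac{\ell r}{m}\Big(q+\frac{qd}{r+b}\Big).
$$

Now define

$$
\rho(T)=\min\Big\{1,\ \frac rm\Big(q+d+\min\Big\{\sqrt{nq},\ \frac{qd}{r+\log T}\Big\}\Big)\Big\}.
$$

**Theorem 3 (Lower bound for sequential procedures).** *Assume Condition 2 and $2r\ell\le d\le n$. For every $T\ge1$,*

$$
\mathcal R_{\rm seq}(T)\gtrsim\ell^{-4}\rho(T).
$$

**Theorem 4 (One round is nearly optimal).** *If in addition $T\ge5q\ell$, then*

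$$
\ell^{-4}\rho(T)\lesssim\mathcal R_{\rm seq}(T)\le\mathcal R_{\rm par}(T)\lesssim\ell^3\rho(T).
$$

The proofs also show that $\min\{1,r(q+d)/m\}$ is the minimax risk when $\mathcal F$ is known, up to logarithmic factors. The remaining term in $\rho(T)$ is the price of using univariate fits. For polynomially many calls, ignoring logarithms and the truncation at one, there are three regimes.

| Regime | Best black-box risk | Attained by |
|---|---|---|
| $\sqrt{nq}\le q+d$ | $r(q+d)/m$, which is minimax | Algorithm 1 |
| $q+d\le\sqrt{nq}\le qd/r$ | $r\sqrt{nq}/m$ | Algorithm 1 |
| $qd/r\le\sqrt{nq}$ | $qd/m$ | separate regressions |

In the last regime, low rank is of no use to a black-box procedure in the worst case.

As an illustration, fix $r$ and take $n=m=q^3$ and $d=q^{3/2}$, so that each subject has one observed outcome on average. The minimax risk is about $q^{-3/2}$. Algorithm 1 attains about $q^{-1}$ with $O(\log q)$ calls. No sequential procedure with $\exp(q^{1/2})$ calls improves on this by more than logarithmic factors.

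The idea behind Theorem 3 is to hide the true factors among many decoys of smaller variance. Given the data, a true signed average is a decoy plus a shift. A convex loss can exploit only one linear functional of that shift, and below the scale $\sqrt{nq}$ the responses alone cannot identify a useful one.

## 4. Discussion

In the model studied here, reducing the responses first and then running univariate regressions in parallel is as good as any black-box strategy, up to logarithmic factors. Where the resulting rate is not minimax, a substantially better method must use more about the class than polynomially many convex-loss fits reveal.

The scope of this conclusion is limited in four ways. The lower bound is a worst case over classes, so it does not prove hardness for a particular class such as sparse linear models. The class must contain all signed averages, so for sparse factors $d$ reflects the union of their supports. The errors and the bound on the means have the same order, and iteration may help when the noise is much smaller. Finally, $r$ and $\alpha$ are known, and the missingness is uninformative.

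We have not optimized the logarithmic factors, and we report no numerical experiments.

## Appendix A. Proofs of main results

Write $\|X\|_{\rm L}=(\mathbb E|X|^{10\ell})^{1/(10\ell)}$. By Markov's inequality, $|X|\le e\|X\|_{\rm L}$ except with probability $(nq)^{-10}$. We call an event with such a failure probability *likely*. We use the following standard facts.

**(F1)** For independent centered random matrices $X_i$ with dimensions at most $n\vee q$,

$$
\Big\|\,\big\|\textstyle\sum_iX_i\big\|\,\Big\|_{\rm L}\lesssim\sqrt{\ell\,\mathsf v}+\ell\,\big\|\max_i\|X_i\|\big\|_{\rm L},
$$

where $\mathsf v=\|\sum_i\mathbb EX_iX_i^{\top}\|\vee\|\sum_i\mathbb EX_i^{\top}X_i\|$. This is Theorem A.1 of Chen, Gittens and Tropp (2012), after symmetrization and dilation.

**(F2)** In moments of order $O(\ell)$, the maximum absolute value of $nq$ sub-Gaussian variables with bounded parameters is $O(\sqrt\ell)$. The maximum of $nq$ binomial variables with means at most $\mu$ is $O(\mu+\ell)$. For a $k\times r$ matrix of independent signs, an operator norm bound $O(\sqrt k+\sqrt r+\sqrt\ell)$ is likely (Vershynin, 2018).

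**(F3)** Marginals of log-concave functions are log-concave (Prékopa, 1973).

Put $N=\widetilde Y-\Theta$. Its entries are independent and centered. For integers $k\ge2$,

$$
\mathbb E|N_{ij}|^k\le2^k\alpha^{1-k}\mathbb E|y_{ij}|^k\le\tfrac12k!\,(C/\alpha)^{k-1}.
$$

Summing the exponential series shows that $N_{ij}$ is $v_0$-regular with $v_0=2C/\alpha$. By independence, a signed average of $k$ such variables is $(v_0/k)$-regular.

### A.1 Proof of Theorem 1

There are at most $2r(H+1)\le5r\ell$ calls. Clipping cannot increase the loss and bounds it by $4$, so we may assume $m\ge\sqrt{nq}$. Before clipping, orthogonality gives

$$
\|\widehat\Theta_I-\Theta_I\|_F^2=\|\Theta_I(\mathrm I_q-\widehat P)\|_F^2+\sum_{k=1}^r\Big\|\sum_h2^{-h}\widehat g_{w_{kh}}-\Theta_I\widehat v_k\Big\|^2 .
$$

The first matrix on the right has rank at most $r$. By Lemma 2, its expected squared Frobenius norm is $\lesssim r\ell^3(q+\sqrt{nq})/\alpha$.

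Condition on the split and on the data in $J$. The vectors $w_{kh}$ are then fixed, and Condition 4 gives

$$
\mathbb E\|\widehat g_{w_{kh}}-\Theta_Iw_{kh}\|^2\le v_0d_I\|w_{kh}\|_0 .
$$

The binary digits satisfy $\sum_h4^{-h}\|w_{kh}\|_0\le\|\widehat v_k\|^2=1$. Truncating the expansion changes $\Theta_I\widehat v_k$ by a vector of norm at most $\sqrt n\,q2^{-H}\le1$. By Cauchy–Schwarz over $h$, each of the $r$ remaining terms has expectation at most $2(H+1)v_0d_I+2$. Average over the split, add the two folds and divide by $nq$. ∎

### A.2 Proof of Proposition 2

Apply Lemma 1 to each of the at most $q3^b$ calls, with $x=\log(q3^b)+\ell$. Except with probability $1/(nq)$, all the fits satisfy

$$
\|\widehat g_w-\Theta w\|\le\delta\|w\|,\qquad\delta^2\lesssim(d+b)/\alpha .
$$

Fix a block, and let $\Delta$ be the difference between $B$ and the true block. Since $B$ is a minimizer, $\|\Delta w\|\le2\delta\|w\|$ for all ternary $w$ on the block.

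Let $u$ be a unit vector with ordered absolute entries $u_1^*\ge u_2^*\ge\cdots$, extended by zeros. Then $u=\sum_k(u_k^*-u_{k+1}^*)w_k$ for ternary vectors with $\|w_k\|^2=k$. Hence

$$
\|\Delta u\|\le2\delta\sum_{k\le b}u_k^*(\sqrt k-\sqrt{k-1})\le2\delta\sqrt{1+\log b}.
$$

Truncation to rank $r$ at most doubles the operator norm error, and the resulting error has rank at most $2(r\wedge b)$. Its squared Frobenius norm is therefore $\lesssim(r\wedge b)\ell\delta^2$.

Sum over at most $2q/b$ blocks and use $(r\wedge b)/b\le2r/(r+b)$. The exceptional event contributes at most $4/(nq)$ to the risk. ∎

### A.3 Proof of Theorem 3

**Step 1: the statistical term.** Take $(k_1,k_2)=(r,q)$ or $(\lfloor d/(2\ell)\rfloor,r)$. Split the rows into $k_1$ and the columns into $k_2$ nearly equal groups. Let $\Theta$ be constant on each cell, with values $\pm\varepsilon$, where

$$
\varepsilon^2=\min\{1,k_1k_2/(16m)\}.
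$$

Its rank is at most $r$. For every choice of signs, all signed averages lie in one fixed class of size at most $q(2q+1)^{k_1}\le e^d$. An oracle for this class therefore carries no information about the signs.

Changing one sign changes the law of $\mathcal D$ by Kullback–Leibler divergence at most $8m\varepsilon^2/(k_1k_2)\le1/2$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives risk $\gtrsim\varepsilon^2$. Thus

$$
\mathcal R_{\rm seq}(T)\gtrsim\min\{1,r(q+d/\ell)/m\}.\tag{1}
$$

Put $t=r\ell+\log T$, and let $C_1$ be a large absolute constant. If $n<q$ or $d<C_1t$, the inner minimum in $\rho(T)$ is $\lesssim q\ell$, and (1) proves the theorem. From now on, $n\ge q$ and $d\ge C_1t$.

**Step 2: a random instance.** For a small absolute constant $c$, define

$$
\Lambda=c\,\ell^{-3}\min\{m/r,\sqrt{nq},qd/t\},\qquad a^2=\Lambda/m,\qquad\Theta=aZV^{\top}.\tag{2}
$$

Here $Z\in\mathbb R^{n\times r}$ has independent standard Gaussian entries, and $V\in\mathbb R^{q\times r}$ has independent random signs. Note that

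$$
ra^2\le c\ell^{-3},\qquad a^2\alpha q=\Lambda/n\le c\ell^{-3}.\tag{3}
$$

We need two lemmas, which are proved in Appendix B.

**Lemma 3.** *Let $G\sim N(0,\mathrm I_n/2)$, and let $K$ be a convex Borel set with $\mathbb P(G\in K)\le e^{-D}$, where $D>0$. There is a unit vector $b(K)$ such that $\mathbb P(G+u\in K)\le e^{-D/2}$ whenever $\langle b(K),u\rangle\le\sqrt D/4$.*

**Lemma 4.** *Assume (2) with $n\ge q$ and $c$ small enough. There are an event $\mathcal G$ of probability at least $0.99$ and a number $\omega\lesssim1+cd/t$ with the following property. For every fixed unit vector $\beta\in\mathbb R^r$, every unit vector $b\in\mathbb R^n$ determined by $\mathcal D$ and independent randomness, and every $x>0$,*

$$
\mathbb P(b^{\top}Z\beta>x,\ \mathcal G)\le2e^{-x^2/(4\omega)}.
$$

Every nonzero signed average has the form $aZ\beta$, with $\beta$ in

$$
\mathcal B=\{z/k:\ z\in\mathbb Z^r\setminus\{0\},\ k\in\mathbb N,\ \|z\|_\infty\le k\le q\}.
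$$

We have $|\mathcal B|\le q(2q+1)^r\le e^{2r\ell}$, so $T|\mathcal B|\le e^{2t}$.

Let $\nu_\beta$ be the law of $a\|\beta\|G$ conditioned on $[-1,1]^n$, and let $\nu$ be the uniform mixture of the $\nu_\beta$ over $\mathcal B$. The *decoys* are the zero vector and $n_0=\lfloor e^d/2\rfloor$ draws from $\nu$. These draws are independent of each other and of everything else.

Let $\mathcal F$ consist of the decoys and all signed averages. Then $|\mathcal F|\le e^d$ when $C_1$ is large. The oracle breaks ties in favor of decoys, and then lexicographically.

Let $V_{(i)}$ consist of the rows $j$ of $V$ with $M_{ij}=1$, and put $A_i=a^2V_{(i)}^{\top}V_{(i)}$. By (F2) and (3), with probability at least $0.99$,

$$
\max_{ij}|\theta_{ij}|\le1\quad\text{and}\quad\max_i\|A_i\|\le1 .
$$

The first inequality makes the instance valid. Denote the second event by $\mathcal A$. Given $(\mathcal D,V)$, the rows of $Z$ are independent Gaussian vectors with covariances $(\mathrm I_r+A_i)^{-1}$. On $\mathcal A$, these covariances are at least $\mathrm I_r/2$.

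**Step 3: the run on decoys.** Fix a procedure. Run it with an oracle that sees only the decoys, and let $\varphi_1,\dots,\varphi_T$ be its queries and $\widehat\Theta_0$ its output. These are determined by $\mathcal O$, which denotes the data, the decoys and the procedure's random seed. Define the convex sets

$$
K_j=\Big\{f\in[-1,1]^n:\ \varphi_j(f)<\min_{g\text{ a decoy}}\varphi_j(g)\Big\}.
$$

On a valid instance, if no signed average lies in $\bigcup_jK_j$, then by induction the actual run equals the run on decoys.

We claim that

$$
\mathbb E\,\nu\Big(\bigcup_jK_j\Big)\le\frac{T}{n_0+1}.\tag{4}
$$

The argument is the usual one for sampling lemmas (Gärtner and Welzl, 2001). Add one more decoy $f_0\sim\nu$. The runs with and without $f_0$ agree until $f_0$ is returned. If $f_0\in\bigcup_jK_j$, it must therefore be returned in the enlarged run.

That run returns at most $T$ decoys and depends on the decoys only as a set. The $n_0+1$ random decoys are exchangeable given the data and the seed, and almost surely distinct. So $f_0$ is returned with probability at most $T/(n_0+1)$, which proves (4).

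By Markov's inequality, the event $\mathcal E=\{\nu(\bigcup_jK_j)\le100T/n_0\}$ has probability at least $0.99$, and it is determined by $\mathcal O$. On $\mathcal E$, for all $j$ and $\beta\in\mathcal B$, an independent $G$ satisfies

$$
\mathbb P(a\|\beta\|G\in K_j\mid\mathcal O)\le\nu_\beta(K_j)\le100T|\mathcal B|/n_0\le e^{-d/2}.\tag{5}
$$

**Step 4: no signed average is returned.** Fix $j$ and $\beta\in\mathcal B$, and put

$$
g=Z\beta/\|\beta\|,\qquad K=K_j/(a\|\beta\|),\qquad x=\sqrt{d/2}\,/8 .
$$

On $\mathcal E$, take $b=b(K)$ from Lemma 3 with $D=d/2$, as (5) allows. Elsewhere take any fixed unit vector. Then $b$ is determined by $\mathcal O$.

Condition on $(\mathcal O,V)$ in the event $\mathcal A\cap\mathcal E$. The coordinates of $g$ are independent Gaussians with variances at least $1/2$. So $g$ has the law of $G+U$, where $G\sim N(0,\mathrm I_n/2)$ is independent of $U$.

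If $\langle b,G+U\rangle\le x$, then either $\langle b,G\rangle<-x$ or $\langle b,U\rangle\le2x$. Applying Lemma 3 conditionally on $U$ gives

$$
\mathbb P(g\in K,\ \langle b,g\rangle\le x\mid\mathcal O,V)\le e^{-x^2}+e^{-d/4}.
$$

Lemma 4 handles the case $\langle b,g\rangle>x$. By a union bound, the probability that $\mathcal A\cap\mathcal E\cap\mathcal G$ holds and some $aZ\beta$ lies in some $K_j$ is at most

$$
e^{2t}\big(2e^{-d/(512\omega)}+e^{-d/128}+e^{-d/4}\big).
$$

Since $\omega\lesssim1+cd/t$ and $d\ge C_1t$, this is at most $0.01$ for small $c$ and large $C_1$. The zero vector is a decoy, so it lies in no $K_j$. Hence, with probability at least $0.95$, the instance is valid and the actual output is $\widehat\Theta_0$.

**Step 5: the risk of the run on decoys.** Given $(\mathcal O,V)$ in $\mathcal A$, the matrix $\Theta$ is Gaussian with total variance

$$
a^2\sum_i\operatorname{tr}\{V(\mathrm I_r+A_i)^{-1}V^{\top}\}\ge a^2nqr/2 .
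$$

Among balls of a given radius, the one centered at the mean has the largest Gaussian probability (Anderson, 1955). The squared norm $W$ of a centered Gaussian vector satisfies $\mathbb EW^2\le3(\mathbb EW)^2$. The Paley–Zygmund inequality then gives $\mathbb P(W\ge\mathbb EW/10)\ge0.27$. Therefore

$$
\mathbb P\{\mathcal L(\widehat\Theta_0)\ge ra^2/20\}\ge0.26 .
$$

With probability at least $0.2$, the instance is valid and the actual loss is at least $ra^2/20$. The instance is independent of the mask, the errors and the seed. Some valid instance therefore has risk at least $ra^2/100$. Combining this with (1), (2) and $t\le\ell(r+\log T)$ proves the theorem. ∎

### A.4 Proof of Theorem 4

Only the upper bound remains. Lemma 1, applied to the restriction of $\mathcal F$ to $I$, verifies Condition 4 with $d_I\le32(d+2)$. Theorem 1 then gives risk $\lesssim\ell^3r(q+d+\sqrt{nq})/m$ with at most $T$ calls.

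Alternatively, use Proposition 2 with $b=\min\{q,\lfloor\log_3(T/q)\rfloor\}\ge1$. Either $b=q$ or $\log T\lesssim\ell b$. In both cases the risk is

$$
\lesssim\frac{\ell^2r}{m}\Big(q+d+\frac{qd}{r+\log T}\Big).
$$

Choose the algorithm with the smaller bound, and recall that the loss is at most $4$. ∎

## Appendix B. Proofs of lemmas

### B.1 Proof of Lemma 1

For $g\in\mathcal F$, the entries of $\Delta=g-f$ lie in $[-2,2]$. Regularity gives

$$
\mathbb E\exp\{\pm\langle\xi,\Delta\rangle/(4v)\}\le\exp\{\|\Delta\|^2/(16v)\}.
$$

By a union bound, with probability at least $1-e^{-x}$,

$$
|\langle\xi,\Delta\rangle|\le\|\Delta\|^2/4+4v(d+x+1)\quad\text{for all }g\in\mathcal F .
$$

Let $\widehat\Delta=\widehat f-f$, and let $\Delta_0$ correspond to the element of $\mathcal F$ nearest to $f$. Least squares gives

$$
\|\widehat\Delta\|^2\le\|\Delta_0\|^2+2\langle\xi,\widehat\Delta-\Delta_0\rangle .
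$$

Substitute the preceding bound and rearrange. ∎

### B.2 Proof of Lemma 2

The case $r=q$ is trivial. Otherwise put $\kappa=(q+\sqrt{nq})/\alpha$. The assumption $m\ge\sqrt{nq}$ gives $\alpha^{-2}\le\kappa$.

Condition on the split. Write $S_J=\Theta_J^{\top}\Theta_J$, and let $\Pi$ project onto the column space of $\Theta_J$. Expanding $\widehat S$ gives

$$
\widehat S-|J|\sigma^2\mathrm I_q=S_J+\Theta_J^{\top}N_J+N_J^{\top}\Theta_J+\operatorname{off}(N_J^{\top}N_J)+D_0,
$$

where $D_0$ is diagonal, with $j$th entry

$$
\sum_{i\in J}\big(M_{ij}y_{ij}^2/\alpha-\mathbb Ey_{ij}^2-2\theta_{ij}N_{ij}\big).
$$

For a unit vector $u$, we have $2|u^{\top}\Theta_J^{\top}N_Ju|\le u^{\top}S_Ju/2+2\|\Pi N_J\|^2$. Put

$$
\varepsilon=2\|\Pi N_J\|^2+\|\operatorname{off}(N_J^{\top}N_J)\|+\|D_0\|.
$$

Then

$$
\tfrac12S_J-\varepsilon\mathrm I_q\preceq\widehat S-|J|\sigma^2\mathrm I_q\preceq\tfrac32S_J+\varepsilon\mathrm I_q .
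$$

Since $S_J$ has rank at most $r$, the $(r+1)$th eigenvalue of the middle matrix is at most $\varepsilon$. Hence $\|\Theta_J(\mathrm I_q-\widehat P)\|^2\le4\varepsilon$.

We bound the three parts of $\varepsilon$ by (F1), using (F2) for the maxima.

- Write $\Pi N_J$ as a sum over the entries of $N_J$. Then $\mathsf v\lesssim q/\alpha$, and the largest summand has L-norm $\lesssim\sqrt\ell/\alpha$. So $\mathbb E\|\Pi N_J\|^2\lesssim\ell^3\kappa$.
- Write $\operatorname{off}(N_J^{\top}N_J)=\sum_i\operatorname{off}(N_iN_i^{\top})$, where the $N_i$ are the rows. The expected square of each summand is diagonal, with entries $\lesssim q/\alpha^2$. Each summand has norm at most $\|N_i\|^2$. The maximum of these has L-norm $\lesssim q+\ell(\alpha q+\ell)/\alpha^2\lesssim\ell^2\kappa$. So the expected norm of the sum is $\lesssim\ell^3\kappa$.
- For $D_0$, we have $\mathsf v\lesssim n/\alpha$, and the largest summand has L-norm $\lesssim\ell/\alpha$. So $\mathbb E\|D_0\|\lesssim\ell^2\kappa$.

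Thus $\mathbb E\varepsilon\lesssim\ell^3\kappa$.

It remains to pass from $J$ to $I$. Let $\theta_i$ be the rows of $\Theta$, and put $Q=(\Theta^{\top}\Theta+Cq\ell\,\mathrm I_q)^{-1/2}$. The matrix $Q(S_I-S_J)Q$ is a sum of the matrices $Q\theta_i\theta_i^{\top}Q$ with independent random signs. Each has norm at most $1/(C\ell)$, and $\mathsf v\le1/(C\ell)$.

For large $C$, (F1) shows that $\|Q(S_I-S_J)Q\|\le1/2$ is likely. On this event,

$$
S_I\preceq3S_J+Cq\ell\,\mathrm I_q .
$$

On its complement, use $\|\Theta\|^2\le nq$. Taking expectations completes the proof. ∎

### B.3 Proof of Lemma 3

If $K$ has probability zero, so do its translates. Otherwise write $\mathbb P(G\in K)=e^{-D_K}$, where $D_K\ge D$, and let $\mu=\mathbb E(G\mid G\in K)$.

By (F3), the function $u\mapsto\log\mathbb P(G+u\in K)$ is concave. Its gradient at zero is $2\mu$, so

$$
\log\mathbb P(G+u\in K)\le-D_K+2\langle\mu,u\rangle .
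$$

Take $b(K)=\mu/\|\mu\|$, or a fixed unit vector if $\mu=0$. For $\lambda>0$, Jensen's inequality gives

$$
e^{\lambda\|\mu\|}\le\mathbb E\big(e^{\lambda\langle b(K),G\rangle}\mid G\in K\big)\le e^{\lambda^2/4+D_K}.
$$

Optimizing over $\lambda$ yields the classical level-one inequality $\|\mu\|\le\sqrt{D_K}$. If $\langle b(K),u\rangle\le\sqrt D/4$, the log-probability is therefore at most $-D_K/2$. ∎

### B.4 Proof of Lemma 4

**An inequality for sign vectors.** Let $\Gamma$ be symmetric with $\|\Gamma\|\le1/4$. Let $v\in\{\pm1\}^q$ have probabilities proportional to $\exp(v^{\top}\Gamma v/2)$. We claim that

$$
\mathbb Ee^{\langle h,v\rangle}\le e^{\|h\|^2}\quad\text{for all }h\in\mathbb R^q.\tag{6}
$$

We use Gaussian linearization, as in Bauerschmidt and Bodineau (2019). Put $A=\Gamma+\mathrm I_q/4$, so that $0\preceq A\preceq\mathrm I_q/2$. Replacing $\Gamma$ by $A$ does not change the law of $v$. Thus $e^{-\|h\|^2}\mathbb Ee^{\langle h,v\rangle}$ is proportional to $\int e^{\Psi(g,h)}dg$, where

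$$
\Psi(g,h)=-\tfrac12\|g\|^2-\|h\|^2+\sum_j\log\cosh\big((h+A^{1/2}g)_j\big).
$$

The second derivative of $\Psi$ in a direction $(g',h')$ is at most

$$
-\|g'\|^2-2\|h'\|^2+\|h'+A^{1/2}g'\|^2\le0 .
$$

By (F3), the integral is log-concave in $h$. It is also even, so it is largest at $h=0$. This proves (6).

**One factor, given the others.** Let $z_k$ and $v_k$ be the columns of $Z$ and $V$. Let $\mathcal H_k$ be generated by $\mathcal D$ and all pairs $(z_l,v_l)$ with $l\ne k$. It determines

$$
R=M\circ(az_kv_k^{\top}+E).
$$

Write $R_i$ for the rows of $R$, and put $\tau_i=(1+a^2\sum_jM_{ij})^{-1}$.

Given $\mathcal H_k$ and $v_k$, the entries of $z_k$ are independent, with laws $N(a\tau_iR_i^{\top}v_k,\tau_i)$. Integrating them out shows that, given $\mathcal H_k$, the vector $v_k$ has the law considered in (6), with

$$
\Gamma=a^2\sum_i\tau_i\operatorname{off}(R_iR_i^{\top}).
$$

Consequently, if $\|\Gamma\|\le1/4$, every $\mathcal H_k$-measurable unit vector $b$ satisfies

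$$
\mathbb E\big(e^{\lambda\langle b,z_k\rangle}\mid\mathcal H_k\big)\le\exp\{\lambda^2(1/2+a^2\|R\|^2)\}.\tag{7}
$$

**Bounds on $\Gamma$ and $R$.** Condition on $v_k$. Changing the signs of columns, we may take all its entries equal to one. The matrices $F_i=\operatorname{off}(R_iR_i^{\top})$ are then independent.

The entries of $\mathbb E\tau_iF_i$ lie in $[0,a^2\alpha^2]$, so $\|\mathbb E\tau_iF_i\|\le a^2\alpha^2q$. Also,

$$
(F_i^2)_{jl}=R_{ij}R_{il}\sum_{h\notin\{j,l\}}R_{ih}^2 .
$$

Its expectation is $O(\alpha^2q)$ for $j=l$ and $O(a^2\alpha^3q)$ for $j\ne l$. By (3),

$$
\|\mathbb E\tau_i^2F_i^2\|\le\|\mathbb EF_i^2\|\lesssim\alpha^2q(1+a^2\alpha q)\lesssim\alpha^2q .
$$

Finally, $\|F_i\|\le\|R_i\|^2$, and the maximum over $i$ has L-norm $\lesssim\ell(\alpha q+\ell)$. Applying (F1) to the centered summands gives

$$
\big\|\,\|\Gamma\|\,\big\|_{\rm L}\lesssim\frac{\Lambda^2}{nq}+\frac{\sqrt\ell\,\Lambda}{\sqrt{nq}}+\frac{\ell^2\Lambda}{n}+\ell^3a^2\lesssim c .
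$$

The same calculation with $\tau_i=1$ bounds $a^2\operatorname{off}(R^{\top}R)$. By (F2), the largest diagonal entry of $a^2R^{\top}R$ has L-norm

$$
\lesssim a^2\ell(\alpha n+\ell)\lesssim1+cd/t .
$$

Hence, for small $c$ and some $\omega\lesssim1+cd/t$, the $\mathcal H_k$-measurable event

$$
\mathcal G_k=\{\|\Gamma\|\le1/4,\ \ 1/2+a^2\|R\|^2\le\omega\}
$$

fails with probability at most $2(nq)^{-10}$.

**All factors together.** Condition on any independent randomness used by $b$. Let $\mathcal I_k$ be generated by $\mathcal D$ and the first $k$ pairs $(z_l,v_l)$, and put $\pi_k=\mathbb P(\mathcal G_k\mid\mathcal I_k)$. Since $\mathcal I_{k-1}\subset\mathcal H_k$, the tower property and (7) give

$$
\mathbb E\big(\pi_ke^{\lambda\beta_k\langle b,z_k\rangle}\mid\mathcal I_{k-1}\big)=\mathbb E\big(1_{\mathcal G_k}e^{\lambda\beta_k\langle b,z_k\rangle}\mid\mathcal I_{k-1}\big)\le e^{\omega\lambda^2\beta_k^2}.
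$$

Iterating over $k$ yields

$$
\mathbb E\Big(e^{\lambda b^{\top}Z\beta}\prod_k\pi_k\Big)\le e^{\omega\lambda^2}.
$$

Let $\mathcal G=\{\prod_k\pi_k\ge1/2\}$, which depends on neither $b$ nor $\beta$. Then

$$
\mathbb P(\mathcal G^c)\le2\sum_k\mathbb E(1-\pi_k)\le4r(nq)^{-10}\le0.01 .
$$

Markov's inequality with $\lambda=x/(2\omega)$ gives the stated tail bound. ∎
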